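\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title[A Scale-Free Bound for Hadamard Products]{A Scale-Free Bound on the Eigenvalue Distribution of Random Matrices Formed From a Hadamard Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $B_n=\frac1N(D_n\circ X_n)(D_n\circ X_n)^*$, where the $n\times N$ matrix $X_n$ has independent standardized entries and $D_n$ is nonrandom with nonnegative entries. With no further assumption, we bound the difference between the expected eigenvalue distribution function of $B_n$ and Girko's deterministic equivalent at every positive point. The bound involves only $N/n$ and a Lindeberg sum formed after a canonical rescaling of rows and columns. For comparable $n$ and $N$ we then find all $D_n$ for which a single tight deterministic equivalent serves every $X_n$ satisfying Lindeberg's condition: the squared entries of $D_n$ must be uniformly integrable once an arbitrarily small proportion of rows and columns is removed. This replaces the sufficient condition of Silverstein (2021) by a necessary and sufficient one, and removes the truncation of $D_n$ from his conclusion. We also characterize the $D_n$ for which convergence in sup norm holds for all uniformly square integrable $X_n$ and all rescalings of rows and columns.
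\end{abstract}

\maketitle

\section{Introduction}
Let $X_n=(x_{ij})$ be an $n\times N$ matrix of independent complex random variables with $\EE x_{ij}=0$ and $\EE|x_{ij}|^2=1$, and let $D_n=(d_{ij})$ be a nonrandom $n\times N$ matrix with nonnegative entries. All entries may depend on $n$. We study
\begin{equation}\label{Bn}
B_n=Y_nY_n^*,\qquad Y_n=(y_{ij})=N^{-1/2}D_n\circ X_n,
\end{equation}
where $\circ$ is the Hadamard product, and we write $s_{ij}=d_{ij}^2/N=\EE|y_{ij}|^2$. In every statement about limits it is assumed that $N=N(n)$ satisfies
\[0<\liminf_n n/N\le\limsup_n n/N<\infty.\]
A \emph{line} of a matrix is a row or a column.

For Hermitian $A$, let $F^A$ be the empirical distribution function of its eigenvalues. The Stieltjes transform of a finite measure $\mu$ is $m_\mu(z)=\int(x-z)^{-1}d\mu(x)$, for $z$ in the upper half plane $\CC^+$. The sup norm of a function is denoted by $\|\cdot\|$. We say that $F_n-\Phi_n\to0$ \emph{vaguely} if $\int f\,dF_n-\int f\,d\Phi_n\to0$ for every continuous $f$ with compact support.

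Girko \cite[Theorem 10.1]{Girko} approximated $F^{B_n}$ by the nonrandom distribution function $F_n^0$ whose Stieltjes transform is $\frac1n\sum_ig_i(z)$, where
\begin{equation}\label{canon}
g_i(z)=\frac1{\frac1N\sum_{k}\frac{d_{ik}^2}{1+\frac nNe_k(z)}-z},\qquad e_j(z)=\frac1n\sum_{i}d_{ij}^2g_i(z).
\end{equation}
This system has a unique solution with $e_j(z)\in\CC^+$ for each nonzero column $j$; see \cite{Sil}. Girko assumed that the averages of $d_{ij}^2$ over all lines are bounded, and that $D_n\circ X_n$ satisfies a Lindeberg condition along every line.

Silverstein \cite{Sil} sought separate hypotheses on the two factors. Of $X_n$ he required that
\begin{equation}\label{Lind}
\frac1{nN}\sum_{ij}\EE|x_{ij}|^2I(|x_{ij}|\ge\eta\sqrt n)\to0\quad\text{for each }\eta>0,
\end{equation}
and that, for some positive $b,b'$, all large $n$ and all $i,j$,
\begin{equation}\label{nondeg}
\operatorname{Var}\bigl(x_{ij}I(|x_{ij}|\le b)\bigr)>b'.
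\end{equation}
Of $D_n$ he required nonzero columns and the following property.
\begin{itemize}
\item[(S)] For each $\epsilon>0$ there is an $M$ such that, for every $n$, all entries of $D_n$ outside some set of at most $\epsilon n$ lines are at most $M$.
\end{itemize}
He proved that, almost surely and in a metric for vague convergence, the distance from $F^{B_n}$ to the deterministic equivalent of a \emph{truncation} of $D_n$, depending on $\epsilon$, has upper limit at most $\epsilon$. Making the distance tend to zero required a random sequence of truncations.

Other results on this model also control the size of the variances. Bounded $d_{ij}$ are treated in \cite{HLN}, in \cite{Zhu} under Lindeberg's condition, and in the local law of \cite{AltEK}. The nonasymptotic resolvent bounds of \cite{BBvH} and \cite{Lou} cover more general models, but they grow with the line sums of $(s_{ij})$. Necessary and sufficient conditions are known for the semicircle law \cite{Chin} and for the Mar\v cenko--Pastur law \cite{Yas}.

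Our first result needs no hypothesis on $D_n$. For each $t>0$ there are unique positive numbers $u_i,v_j$ satisfying
\begin{equation}\label{scaling}
u_i+\sum_jp_{ij}=1,\qquad v_j+\sum_ip_{ij}=1,\qquad\text{where}\quad p_{ij}=p_{ij}(t)=\frac{u_is_{ij}v_j}{t}.
\end{equation}
These are the equations \eqref{canon} at $z=-t$; see Section 3. However large $D_n$ is, the line sums of $(p_{ij})$ are less than one. Define
\begin{equation}\label{Lambda}
\Lambda_n(t)=\frac1{n+N}\sum_{ij}\EE\min\bigl\{p_{ij}|x_{ij}|^2,\ p_{ij}^2|x_{ij}|^4\bigr\}.
\end{equation}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for all $n$, $N$, $D_n$, $X_n$ as in \eqref{Bn} and all $t>0$,
\begin{equation}\label{mainbound}
\bigl|\EE F^{B_n}(t)-F_n^0(t)\bigr|\le C\Bigl(1+\frac Nn\Bigr)\Lambda_n(t)^{1/14}.
\end{equation}
For any $r>0$, with probability at least $1-4ne^{-2nr^2}$, the same bound increased by $r+1/n$ holds for $|F^{B_n}(t)-F^0_n(t)|$, simultaneously for all $t>0$.
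\end{theorem}

The bound is scale-free: multiplying $D_n$ by $c>0$ and $t$ by $c^2$ changes neither side. One consequence is that, away from the origin, Girko's bound on line averages can be dropped and his Lindeberg condition can be averaged.

\begin{corollary}\label{cor}
Suppose that $\frac1n\sum_{ij}\EE|y_{ij}|^2I(|y_{ij}|>\eta)\to0$ for each $\eta>0$, where $o(n)$ lines may be omitted from the sum. Then, with probability one,
\begin{equation}\label{conv}
\sup_{t\ge t_0}\bigl|F^{B_n}(t)-F_n^0(t)\bigr|\to0\quad\text{for every }t_0>0.
\end{equation}
\end{corollary}

The next theorem identifies the condition that should take the place of (S).

\begin{theorem}\label{nsc}
The following properties of $\{D_n\}$ are equivalent.
\begin{itemize}
\item[(a)] For each $\epsilon>0$ there is an $M$ such that, for every $n$, there is a set of at most $\epsilon n$ lines for which
\begin{equation}\label{UI}
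\frac1{nN}{\sum_{ij}}'d_{ij}^2I(d_{ij}>M)\le\epsilon,
\end{equation}
the prime indicating that these lines are omitted.
\item[(b)] The sequence $\{F_n^0\}$ is tight, and \eqref{conv} holds with probability one for every $\{X_n\}$ satisfying \eqref{Lind}.
\item[(c)] There is a tight sequence $\{\Phi_n\}$ of nonrandom distribution functions such that $F^{B_n}-\Phi_n\to0$ vaguely, in probability, for every $\{X_n\}$ satisfying both \eqref{Lind} and \eqref{nondeg}.
\end{itemize}
\end{theorem}

Condition (S) says that the left side of \eqref{UI} can be made zero, so it implies (a). Under this weaker hypothesis, (b) gives convergence to the equivalent of $D_n$ itself, uniformly away from the origin, without \eqref{nondeg} or the assumption on columns. By (c), no further weakening is possible for Silverstein's class of $X_n$, whichever tight deterministic equivalent is used. For $N=n$, the entries $d_{ij}=(n/i)\bigl(n/(1+|i-j|)\bigr)^{1/4}$ satisfy (a), but neither (S) nor Girko's bound.

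The restriction $t\ge t_0$ in \eqref{conv} is needed. Take $N=n$, $D_n=I$ and $x_{ij}=\pm1$. Then $B_n=I/n$, while $F_n^0$ is a rescaled Mar\v cenko--Pastur law, so $\|F^{B_n}-F_n^0\|\ge1/2$. In particular the sup norm form of Girko's theorem, as quoted in \cite{Sil}, requires an additional hypothesis. Our last theorem supplies one.

Call $\{X_n\}$ \emph{uniformly square integrable} if $\sup_{n,i,j}\EE|x_{ij}|^2I(|x_{ij}|>L)\to0$ as $L\to\infty$. This covers entries having one fixed standardized law. A \emph{rescaling} of a matrix multiplies its rows and columns by positive nonrandom numbers, which may depend on $n$. Put
\[
Q_n(t)=\frac1n\sum_{ij}p_{ij}(t)^2,\qquad Q_n^*=\sup\frac1n\sum_{ij}q_{ij}^2,
\]
the supremum being over all rescalings $(q_{ij})$ of $(s_{ij})$ with line sums at most one.

\begin{theorem}\label{usi}
{\rm(a)} If $Q_n(1)\to0$, then for every uniformly square integrable $\{X_n\}$, with probability one, $F^{B_n}-F_n^0\to0$ uniformly on compact subsets of $(0,\infty)$. Conversely, if $\{F_n^0\}$ is tight and this convergence holds for every uniformly bounded $\{X_n\}$, then $Q_n(1)\to0$.

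{\rm(b)} We have $Q_n^*\to0$ if and only if $\|F^{B_n}-F_n^0\|\to0$ almost surely for every uniformly square integrable $\{X_n\}$ and every rescaling of $\{D_n\}$. Here $B_n$ and $F_n^0$ are both formed from the rescaled matrix.
\end{theorem}

The condition in (b) places no limit on the size of the entries. For example, we show at the end of the paper that it holds for $d_{ij}=\exp(\lambda_nw(i/n,j/N))$ whenever $w$ is Lipschitz and $0\le\lambda_n=o(n)$.

We do not claim that the exponent $1/14$ is optimal. For bounded, regular profiles and entries with enough moments, local laws such as \cite{AltEK} are much more precise. Also, the necessity statements concern classes of $X_n$, not a single given sequence.

The proof of Theorem \ref{main} uses the fact that $F^{B_n}(t)$ is determined by the inertia of a Hermitian matrix, which a diagonal congruence does not change. The congruence supplied by \eqref{scaling} makes all line sums of variances bounded, and Lemma \ref{wegner} shows that the resulting deterministic measure has little mass near zero. Diagonal rescaling of variance profiles, including rescaling by the solution of the self-consistent equation on the imaginary axis, has been used for denoising in \cite{LZK,LK}. The link with Sinkhorn scaling also appears in \cite{CHNR}. We borrow the replication of $D_n$ from \cite{Sil}, the entrywise replacement method from \cite{Cha}, and a Gaussian estimate from \cite{BBvH}. To our knowledge, the use of this congruence to remove all size assumptions, and the resulting criteria, are new.

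Section 2 collects the lemmas, and Section 3 proves the theorems and the corollary.

\section{Lemmas}
Throughout, $C$ denotes an absolute constant whose value may change.

\begin{lemma}[{\cite[Theorem A.44]{BS}, \cite[Corollary 7.3.8]{HJ}}]\label{basic}
For $n\times N$ matrices $A$ and $B$ we have $\|F^{AA^*}-F^{BB^*}\|\le\frac1n\rank(A-B)$. Their decreasingly ordered singular values satisfy
\[\sum_k(\sigma_k(A)-\sigma_k(B))^2\le\tr(A-B)(A-B)^*.\]
\end{lemma}

\begin{lemma}\label{conc}
For $r>0$, $\ \mathbb P\bigl(\|F^{B_n}-\EE F^{B_n}\|>r+1/n\bigr)\le4ne^{-2nr^2}$.
\end{lemma}
\begin{proof}
Changing one of the $n$ independent rows of $Y_n$ changes $F^{B_n}(t)$ and $F^{B_n}(t-)$ by at most $1/n$. By the bounded differences inequality \cite{McD}, each deviates from its mean by more than $r$ with probability at most $2e^{-2nr^2}$. Apply this at the $k/n$ quantiles of $\EE F^{B_n}$, $1\le k<n$, and use monotonicity between them.
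\end{proof}

A \emph{profile} is a symmetric $\nu\times\nu$ matrix $P=(p_{\alpha\beta})$ with nonnegative entries and zero diagonal. A random Hermitian matrix $(h_{\alpha\beta})$ \emph{has profile} $P$ if its entries on and above the diagonal are independent and centered, and $\EE|h_{\alpha\beta}|^2=p_{\alpha\beta}$.

\begin{lemma}[{\cite[Theorem 2.1]{AEK}}]\label{qve}
Let $P$ be a profile and $a\in\mathbb R^\nu$. For each $z\in\CC^+$ the system
\begin{equation}\label{QVE}
-\frac1{m_\alpha}=z+a_\alpha+(Pm)_\alpha,\qquad1\le\alpha\le\nu,
\end{equation}
has a unique solution in $(\CC^+)^\nu$. Each $m_\alpha(z)$ is the Stieltjes transform of a compactly supported probability measure $\mu_\alpha$. If $a=0$, the $\mu_\alpha$ are symmetric and $\frac1\nu\sum_\alpha|m_\alpha(z)|^2\le4/|z|^2$.
\end{lemma}

We write $\mu_{P,a}=\frac1\nu\sum_\alpha\mu_\alpha$, and $m_{P,a}$ for its Stieltjes transform. Uniqueness gives the following \emph{replication property}. Let $\widetilde P$ be a profile indexed by pairs $(\alpha,k)$, $1\le k\le\ell$, such that $\sum_l\widetilde p_{(\alpha,k),(\beta,l)}=p_{\alpha\beta}$ for all $\alpha,\beta,k$. Put $\widetilde a_{(\alpha,k)}=a_\alpha$. Then $\mu_{\widetilde P,\widetilde a}=\mu_{P,a}$.

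\begin{lemma}\label{gauss}
Let $W$ have profile $P$, with jointly Gaussian real and imaginary parts. Then for $a\in\mathbb R^\nu$ and $z\in\CC^+$,
\[
\Bigl|\frac1\nu\EE\tr(W-\diag a-zI)^{-1}-m_{P,a}(z)\Bigr|\le\frac2{(\Im z)^5}\Bigl(\max_{\alpha,\beta}p_{\alpha\beta}\Bigr)\Bigl(\max_\alpha\sum_\beta p_{\alpha\beta}\Bigr).
\]
\end{lemma}
\begin{proof}
Theorem 2.8 of \cite{BBvH} states that the expected resolvent of a Hermitian Gaussian matrix differs in spectral norm from the matrix-valued Stieltjes transform $R$ of its free model by at most $v^2\sigma^2/(\Im z)^5$. Here $\sigma^2$ is the norm of $\EE W^2$, which is the largest row sum of $P$. The number $v^2$ is the norm of the covariance matrix of the entries. That matrix is block diagonal with blocks of size at most two, so $v^2\le2\max p_{\alpha\beta}$.

The matrix $R$ is the unique solution with positive definite imaginary part of
\[-R^{-1}=zI+\diag a+\EE(WRW);\]
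see \cite{HT,HRS}. Since $\EE\,W(\diag m)W=\diag(Pm)$, we have $R=\diag m$.
\end{proof}

\begin{lemma}\label{global}
Let $K=(h_{\alpha\beta})$ have a profile $P$ with row sums at most one, and put $\Lambda=\frac1\nu\sum_{\alpha<\beta}\EE\min\{|h_{\alpha\beta}|^2,|h_{\alpha\beta}|^4\}$. Then for $a\in\mathbb R^\nu$ and $y>0$,
\[
\Bigl|\frac1\nu\EE\tr(K-\diag a-\ii yI)^{-1}-m_{P,a}(\ii y)\Bigr|\le C\Lambda^{1/2}(y^{-3}+y^{-4}).
\]
\end{lemma}
\begin{proof}
We may assume $\Lambda>0$. All sums below are over $\alpha<\beta$. The function $x^2/(1+x)$ is convex on $[0,\infty)$ and at most $\min\{x,x^2\}$, so Jensen's inequality gives $\sum p_{\alpha\beta}^2\le2\nu\Lambda$. Since $\sum p_{\alpha\beta}\le\nu/2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{third}
\sum p_{\alpha\beta}^{3/2}\le\nu\Lambda^{1/2},\qquad\sum\EE\min\{|h_{\alpha\beta}|^2,|h_{\alpha\beta}|^3\}\le\nu\Lambda^{1/2}.
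\end{equation}
Let $\tau=y\Lambda^{1/2}$. Call a pair $\alpha<\beta$ \emph{large} if $p_{\alpha\beta}>\tau$, and \emph{small} otherwise. The sum of $p_{\alpha\beta}$ over large pairs is at most $2\nu\Lambda/\tau=2\nu\Lambda^{1/2}/y$.

Fix an integer $\ell\ge1/\tau$, and let $\widetilde K$ be the direct sum of $\ell$ independent copies of $K$, indexed by pairs $(\alpha,k)$. Define a Hermitian Gaussian matrix $W$ with independent centered entries as follows.
\begin{itemize}
\item For a small pair, the real and imaginary parts of each $W_{(\alpha,k),(\beta,k)}$ have the same covariance matrix as those of $h_{\alpha\beta}$.
\item For a large pair, all $\ell^2$ entries $W_{(\alpha,k),(\beta,l)}$ are real with variance $p_{\alpha\beta}/\ell$.
\end{itemize}
Entries not determined by these rules and by symmetry are zero. The variances in $W$ are at most $\tau$. By replication and Lemma \ref{gauss}, the expected normalized trace of $(W-\diag\widetilde a-\ii yI)^{-1}$ is within $2\tau/y^5=2\Lambda^{1/2}/y^4$ of $m_{P,a}(\ii y)$.

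We pass from $\widetilde K$ to an independent $W$ one entry at a time. Let $R$ be the resolvent with the current entry and its conjugate set to zero. Let $R'$ be the resolvent with the value $\zeta$ inserted, and let $V$ be the corresponding perturbation. It has spectral norm $|\zeta|$ and trace norm $2|\zeta|$, and
\[R'=R-RVR+RVRVR'=R-RVR+RVRVR-RVRVRVR'.\]
By the first identity, inserting or deleting a centered entry changes the expected trace by at most $2\EE|\zeta|^2/y^3$. The large pairs therefore contribute at most $8\nu\ell\Lambda^{1/2}/y^4$.

For a small pair, the first three terms of the second identity have the same expectation for the two choices of $\zeta$. The trace of the last term is bounded by
\[\min\{4|\zeta|^2/y^3,\,2|\zeta|^3/y^4\}\le4(y^{-3}+y^{-4})\min\{|\zeta|^2,|\zeta|^3\}.\]
A Gaussian entry has $\EE|\zeta|^3\le3p_{\alpha\beta}^{3/2}$. By \eqref{third}, the small pairs contribute at most $C\nu\ell\Lambda^{1/2}(y^{-3}+y^{-4})$. Dividing by $\nu\ell$ finishes the proof.
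\end{proof}

The next estimate is the reason for the normalization \eqref{scaling}. It requires no positive lower bound on the $a_\alpha$.

\begin{lemma}\label{wegner}
Suppose that $a_\alpha\ge0$ and $a_\alpha+\sum_\beta p_{\alpha\beta}=1$ for every $\alpha$. Then
\[\delta\,\Im m_{P,a}(\ii\delta)\le\sqrt{5\delta}\qquad\text{for }0<\delta\le1.\]
In particular, $\mu_{P,a}$ has no atom at $0$.
\end{lemma}
\begin{proof}
Let $m$ solve \eqref{QVE} at $z=\ii\delta$, and put $\rho=\Im m$. Taking imaginary parts,
\begin{equation}\label{impart}
\frac{\rho_\alpha}{|m_\alpha|^2}=\delta+(P\rho)_\alpha.
\end{equation}
We first derive a bound of the type found in \cite{AEK}. From
\[2|m_\alpha m_\beta|\le|m_\alpha|^2\rho_\beta/\rho_\alpha+|m_\beta|^2\rho_\alpha/\rho_\beta\]
and \eqref{impart} we get $\sum_{\alpha,\beta}p_{\alpha\beta}|m_\alpha m_\beta|\le\nu$. Hence
\begin{equation}\label{arho}
\sum_\alpha a_\alpha\rho_\alpha\le\sum_\alpha|(a_\alpha+\ii\delta)m_\alpha|=\sum_\alpha|1+m_\alpha(Pm)_\alpha|\le2\nu.
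\end{equation}

By hypothesis, $a_\alpha+(Pm)_\alpha$ is a convex combination of $1$ and the $m_\beta$. Taking squared moduli in \eqref{QVE} and using convexity,
\[
\frac1{|m_\alpha|^2}\le2\delta\bigl(\delta+(P\rho)_\alpha\bigr)+a_\alpha+\sum_\beta p_{\alpha\beta}|m_\beta|^2.
\]
Multiply by $\rho_\alpha$ and sum, using \eqref{impart} and the symmetry of $P$. The left side becomes $\nu\delta+\sum(1-a_\alpha)\rho_\alpha$. The first term on the right becomes $2\delta\sum\rho_\alpha^2/|m_\alpha|^2\le2\nu\delta$. The last becomes
\[\sum_\beta|m_\beta|^2(P\rho)_\beta=\sum_\beta\rho_\beta-\delta\sum_\beta|m_\beta|^2.\]
The sums $\sum\rho_\alpha$ cancel, and \eqref{arho} leaves
\[\delta\sum_\alpha|m_\alpha|^2\le\nu\delta+2\sum_\alpha a_\alpha\rho_\alpha\le5\nu.\]
The Cauchy--Schwarz inequality now gives the stated bound. Finally, $\mu_{P,a}(\{0\})\le\delta\,\Im m_{P,a}(\ii\delta)$ for every $\delta>0$.
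\end{proof}

The following is a form of Pleijel's inequality \cite{Ple}.

\begin{lemma}\label{smooth}
Let $\mu,\mu'$ be probability measures, and put $h(y)=|m_\mu(\ii y)-m_{\mu'}(\ii y)|$. For $\delta>0$,
\[
|\mu((0,\infty))-\mu'((0,\infty))|\le\frac1\pi\int_\delta^\infty h(y)\,dy+2\delta h(\delta)+2\delta\,\Im m_{\mu'}(\ii\delta).
\]
\end{lemma}
\begin{proof}
Let
\[\varphi(x)=\frac12+\frac1\pi\int_\delta^\infty\Re\frac1{x-\ii y}\,dy+\frac\delta\pi\Re\frac1{x-\ii\delta}.\]
For $x>0$ and $\theta=\arctan(\delta/x)$ we have $1-\varphi(x)=\frac2\pi\int_0^\theta\sin^2s\,ds$, which lies in $[0,\sin^2\theta]$. Also $\varphi(-x)=1-\varphi(x)$. Thus, for all real $x$,
\[|I(x>0)-\varphi(x)|\le\frac{\delta^2}{x^2+\delta^2}=\delta\,\Im\frac1{x-\ii\delta}.\]
Integrate against $\mu$ and $\mu'$, and use $\Im m_\mu(\ii\delta)\le\Im m_{\mu'}(\ii\delta)+h(\delta)$.
\end{proof}

The last lemma is used for the necessity statements. For an $n\times N$ matrix $Y$, write
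\[H(Y)=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix}.\]

\begin{lemma}\label{detect}
Let $n$ range over an infinite set, and let $Y=Y^{(n)}$ be random $n\times N$ matrices for which $\{\EE F^{YY^*}\}$ is tight. Let $(q_{ij})$ be nonrandom and nonnegative, with line sums at most one and $\sum q_{ij}\ge cn$ for a fixed $c>0$. Put $Z=(\frac12q_{ij}^{1/2}\xi'_{ij})$, where the $\xi'_{ij}$ are independent, uniform on the unit circle, and independent of $Y$. Then there is a continuous $f$ with compact support such that
\[\inf_n\Bigl(\EE\int f\,dF^{(Y+Z)(Y+Z)^*}-\EE\int f\,dF^{YY^*}\Bigr)>0.\]
\end{lemma}
\begin{proof}
Choose $t\ge(16/c)^2$ so large that $\EE\int\frac x{x+t}\,dF^{YY^*}\le c/4$ for all $n$. Let $H=H(Y)$, $V=H(Z)$, $R_\theta=(H+\theta V-\ii\sqrt tI)^{-1}$, and
\[
\Psi(\theta)=-\log|\det R_\theta|=\tfrac{n+N}2\log t+\log\det\bigl(I+t^{-1}(Y+\theta Z)(Y+\theta Z)^*\bigr).
\]
Then $\Psi'=\Re\tr R_\theta V$ and $\Psi''=-\Re\tr(R_\theta V)^2$. By H\"older's inequality for Schatten norms,
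\[|\Psi'''|\le2|\tr(R_\theta V)^3|\le2t^{-3/2}\tr|V|^3.\]
We have $\tr V^2\le n/2$ and
\[
\EE\tr V^4\le2\sum_i\Bigl(\sum_j\frac{q_{ij}}4\Bigr)^2+2\sum_j\Bigl(\sum_i\frac{q_{ij}}4\Bigr)^2\le\frac n4,
\]
so $\EE\tr|V|^3\le n$.

The diagonal entries of $R_0$ are $\ii\gamma_\alpha/\sqrt t$, where $\gamma_\alpha\in(0,1]$ are the diagonal entries of $t(H^2+tI)^{-1}$. They satisfy $\sum_\alpha(1-\gamma_\alpha)=2n\int\frac x{x+t}\,dF^{YY^*}$. Averaging first over $Z$, and using $\EE\xi'_{ij}=\EE(\xi'_{ij})^2=0$, we find $\EE\Psi'(0)=0$ and
\[
\frac12\EE\Psi''(0)=\frac1{4t}\EE\sum_{ij}q_{ij}\gamma_i\gamma_{n+j}
\ge\frac1{4t}\Bigl(\sum_{ij}q_{ij}-\EE\sum_\alpha(1-\gamma_\alpha)\Bigr)\ge\frac{cn}{8t}.
\]
Taylor's formula gives
\begin{equation}\label{gain}
\EE(\Psi(1)-\Psi(0))\ge\frac{cn}{8t}-\frac n{t^{3/2}}\ge\frac{cn}{16t}.
\end{equation}

Let $T=32t/c$. For $x\ge0$ write $\log(1+x/t)=\varphi_1(x)+\varphi_2(x)$, where $\varphi_1(x)=\log(1+\min\{x,T^2\}/t)$. The map $\sigma\mapsto\varphi_2(\sigma^2)$ has Lipschitz constant at most $2/T$. By Lemma \ref{basic}, the contribution of $\varphi_2$ to $\Psi(1)-\Psi(0)$ is at most $(2/T)(n\tr ZZ^*)^{1/2}\le n/T$ in absolute value. By \eqref{gain}, the expected contribution of $\varphi_1$ is at least $cn/(32t)$. Take for $f$ any compactly supported continuous function equal to $\varphi_1-\varphi_1(T^2)$ on $[0,\infty)$.
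\end{proof}

\section{Proofs of the Theorems and Corollary}

We first express $F_n^0$ and the weights \eqref{scaling} through Lemma \ref{qve}. Let $\nu=n+N$, let $S$ be the profile of $H(Y_n)$, and let $m_\alpha,\mu_\alpha$ correspond to $(S,0)$.

For $z\in\CC^+$ let $w$ be its square root in $\CC^+$. By the symmetry of $\mu_i$,
\[g_i(z):=\frac{m_i(w)}w=\int\frac{d\mu_i(x)}{x^2-z}\in\CC^+,\qquad i\le n.\]
Equation \eqref{QVE} gives $m_{n+j}(w)=-1/\bigl(w(1+\sum_is_{ij}g_i)\bigr)$. Substituting this into the first $n$ equations yields \eqref{canon}. Thus $F_n^0$ is the distribution function of $x^2$ under $\frac1n\sum_{i\le n}\mu_i$. Moreover,
\[\sum_{i\le n}(1+wm_i)=-\sum_{ij}s_{ij}m_im_{n+j}=\sum_{j\le N}(1+wm_{n+j}),\]
so the measures $\sum_i\mu_i$ and $\sum_j\mu_{n+j}$ agree away from the origin. Hence
\begin{equation}\label{F0count}
n(1-F_n^0(t))=\nu\,\mu_{S,0}((\sqrt t,\infty)),\qquad t>0.
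\end{equation}

Write $u_{n+j}=v_j$. The substitution $m_\alpha=\ii u_\alpha/\sqrt t$ turns \eqref{scaling} into \eqref{QVE} for $(S,0)$ at $z=\ii\sqrt t$. This proves that \eqref{scaling} has a unique positive solution, namely
\[u_\alpha(t)=\int\frac t{x^2+t}\,d\mu_\alpha(x)\in(0,1].\]
In particular $u_\alpha(t)\le\max\{1,t\}u_\alpha(1)$, and
\begin{equation}\label{pfacts}
p_{ij}(t)\le\frac{s_{ij}}t,\qquad p_{ij}(t)\le\max\{t,t^{-1}\}\,p_{ij}(1),
\end{equation}
\begin{equation}\label{pmass}
\frac1n\sum_{ij}p_{ij}(t)=\int\frac x{x+t}\,dF_n^0(x).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $t>0$. We may assume $D_n\ne0$, so that $0<\Lambda_n(t)\le1$. Let $U=\diag u$ and
\[K=t^{-1/2}U^{1/2}H(Y_n)U^{1/2}.\]
The profile of $K$ is $P=USU/t$. By \eqref{scaling}, the pair $(P,u)$ satisfies the hypothesis of Lemma \ref{wegner}, and the quantity $\Lambda$ of Lemma \ref{global} equals $\Lambda_n(t)$. We have
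\begin{equation}\label{congr}
K-U=t^{-1/2}U^{1/2}\bigl(H(Y_n)-\sqrt tI\bigr)U^{1/2}.
\end{equation}
By Sylvester's law of inertia, the number of positive eigenvalues of $K-U$ equals the number of eigenvalues of $H(Y_n)$ exceeding $\sqrt t$. If $\mu$ is the expected empirical eigenvalue distribution of $K-U$, it follows that
\begin{equation}\label{rcount}
n\bigl(1-\EE F^{B_n}(t)\bigr)=\nu\,\mu((0,\infty)).
\end{equation}

We claim that the deterministic measures obey the same rule:
\begin{equation}\label{dcount}
\mu_{S,0}((\sqrt t,\infty))=\mu_{P,u}((0,\infty)).
\end{equation}
Keep $n$, $N$ and $t$ fixed. Let $J_\ell$ be the $\ell\times\ell$ matrix of ones, and let $W_\ell$ be real Gaussian with profile $S\otimes J_\ell/\ell$. Put $U_\ell=U\otimes I_\ell$ and $K_\ell=t^{-1/2}U_\ell^{1/2}W_\ell U_\ell^{1/2}$, which has profile $P\otimes J_\ell/\ell$. By replication and Lemma \ref{gauss}, as $\ell\to\infty$ the expected eigenvalue distributions of $W_\ell$ and $K_\ell-U_\ell$ converge weakly to $\mu_{S,0}$ and $\mu_{P,u}$.

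As in \eqref{congr}, the matrices $W_\ell-\sqrt tI$ and $K_\ell-U_\ell$ have equally many positive eigenvalues. The measure $\mu_{S,0}$ has no atom at $\sqrt t$, because $|m_{S,0}(z)|\le2/|z|$. The measure $\mu_{P,u}$ has no atom at $0$, by Lemma \ref{wegner}. Passing to the limit proves \eqref{dcount}.

Combining \eqref{F0count}, \eqref{rcount} and \eqref{dcount},
\[
|\EE F^{B_n}(t)-F_n^0(t)|=\frac\nu n\bigl|\mu((0,\infty))-\mu_{P,u}((0,\infty))\bigr|.
\]
By Lemmas \ref{global}, \ref{wegner} and \ref{smooth}, for $0<\delta\le1$ this is at most
\[C\frac\nu n\bigl(\Lambda_n(t)^{1/2}\delta^{-3}+\delta^{1/2}\bigr).\]
The choice $\delta=\Lambda_n(t)^{1/7}$ gives \eqref{mainbound}. The last assertion follows from Lemma \ref{conc}.
\end{proof}

Taking $r=n^{-1/4}$ in Lemma \ref{conc} shows that $\|F^{B_n}-\EE F^{B_n}\|\to0$ almost surely. Therefore, with probability one, $F^{B_n}-F_n^0\to0$ uniformly on every subset of $(0,\infty)$ on which $\Lambda_n\to0$ uniformly.

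\begin{proof}[Proof of Corollary \ref{cor}]
Choose any $k$ lines, and let a prime indicate their omission. These lines contribute at most $k$ to $\nu\Lambda_n(t)$, since the line sums of $(p_{ij})$ are at most one. For the other entries, \eqref{pfacts} gives $p_{ij}|x_{ij}|^2\le|y_{ij}|^2/t$. On the event $|y_{ij}|\le\eta$ we therefore have $p_{ij}^2|x_{ij}|^4\le p_{ij}|x_{ij}|^2\eta^2/t$. Since $\sum p_{ij}\le n$,
\begin{equation}\label{Lbound}
\sup_{t\ge t_0}\Lambda_n(t)\le\frac kn+\frac{\eta^2}{t_0}+\frac1{nt_0}{\sum_{ij}}'\EE|y_{ij}|^2I(|y_{ij}|>\eta).
\end{equation}
Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

The two necessity proofs share a construction. Let $0\le q_{ij}\le s_{ij}$, let $\mathcal E$ be the set of positions where $q_{ij}>0$, and let $0<\omega\le1/2$. Take $\xi_{ij},\xi'_{ij}$ independent and uniform on the unit circle. Off $\mathcal E$ put $w_{ij}=w'_{ij}=\xi_{ij}$. On $\mathcal E$ put
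\[w_{ij}=\tfrac12\xi_{ij},\qquad w'_{ij}=\tfrac12\xi_{ij}+\tfrac12(q_{ij}/s_{ij})^{1/2}\xi'_{ij}.\]
If $Y=(s_{ij}^{1/2}w_{ij})$, then $(s_{ij}^{1/2}w'_{ij})=Y+Z$, with $Z$ as in Lemma \ref{detect}.

These entries are not yet standardized on $\mathcal E$. Obtain $X_n$ from $(w_{ij})$ by replacing each entry in $\mathcal E$, independently with probability $\omega$, by $c_{ij}\xi_{ij}$. Here $c_{ij}>0$ is chosen to make the variance one. Obtain $X_n'$ from $(w'_{ij})$ in the same way. On $\mathcal E$ the variables $w_{ij},w_{ij}'$ have modulus at most one and variance in $[1/4,1/2]$, so the constants lie in $(1,\omega^{-1/2}]$. Thus $X_n$ and $X_n'$ have independent standardized entries bounded by $\omega^{-1/2}$, and both satisfy \eqref{nondeg} with $b=1$ and $b'=1/9$. If $B_n,B_n'$ are the corresponding matrices \eqref{Bn}, Lemma \ref{basic} gives
\begin{equation}\label{close}
\EE\|F^{B_n}-F^{YY^*}\|\le\frac{\omega\,\#\mathcal E}n,\qquad
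\EE\|F^{B'_n}-F^{(Y+Z)(Y+Z)^*}\|\le\frac{\omega\,\#\mathcal E}n.
\end{equation}
When the construction is made along a subsequence, we take $\mathcal E$ empty for the remaining $n$.

\begin{proof}[Proof of Theorem \ref{nsc}]
(a)$\Rightarrow$(b). Fix $\epsilon$, and take $M$ and the omitted lines from (a). By \eqref{pfacts} and \eqref{pmass},
\[\int\frac x{x+t}\,dF_n^0(x)\le\epsilon+\frac{M^2+\epsilon}t\]
for all $n$ and $t$, which proves tightness. Under \eqref{Lind},
\[
\frac1n{\sum_{ij}}'\EE|y_{ij}|^2I(|y_{ij}|>\eta)\le\epsilon+\frac{M^2}{nN}\sum_{ij}\EE|x_{ij}|^2I\bigl(|x_{ij}|>\eta\sqrt N/M\bigr)=\epsilon+o(1).
\]
As $\epsilon$ and $\eta$ are arbitrary, \eqref{Lbound} shows that $\sup_{t\ge t_0}\Lambda_n(t)\to0$. This gives \eqref{conv}.

(b)$\Rightarrow$(c). Take $\Phi_n=F_n^0$. For continuously differentiable $f$ with compact support,
\[\int f\,d(F^{B_n}-F_n^0)=-\int_0^\infty f'(t)\bigl(F^{B_n}(t)-F_n^0(t)\bigr)\,dt\to0\]
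by bounded convergence. Uniform approximation extends this to continuous $f$.

(c)$\Rightarrow$(a). Suppose that (a) fails for some $\epsilon>0$. For any finite set of $n$, a large $M$ makes the left side of \eqref{UI} zero. Hence there are a subsequence and numbers $M_n\to\infty$ along which
\begin{equation}\label{fail}
{\sum_{ij}}'s_{ij}I(d_{ij}>M_n)>\epsilon n
\end{equation}
for every choice of at most $\epsilon n$ omitted lines.

Start with $q=0$ and go through the positions with $d_{ij}>M_n$ in any order. At each one, give $q_{ij}$ the largest value in $[0,s_{ij}]$ that keeps all line sums at most one. Call a line \emph{full} if its sum is one. At the end, $q_{ij}=s_{ij}I(d_{ij}>M_n)$ outside the full lines. If at most $\epsilon n$ lines are full, \eqref{fail} gives $\sum q_{ij}>\epsilon n$. Otherwise $2\sum q_{ij}>\epsilon n$. In both cases
\[\sum_{ij}q_{ij}\ge\epsilon n/2.\]

A position of $\mathcal E$ with $q_{ij}=s_{ij}$ has $q_{ij}>M_n^2/N$, so there are at most $nN/M_n^2$ of these. Every other position of $\mathcal E$ filled a line that was not full before. Therefore
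\[\#\mathcal E\le nN/M_n^2+n+N=o(nN).\]

Make the construction above with $\omega=1/(2nN)$. The entries off $\mathcal E$ have modulus one, so for large $n$ the sum in \eqref{Lind} is at most $\#\mathcal E/(nN)\to0$. Thus (c) applies to both $X_n$ and $X_n'$. By \eqref{close}, the differences $\EE F^{YY^*}-\Phi_n$ and $\EE F^{(Y+Z)(Y+Z)^*}-\Phi_n$ both tend to zero vaguely. In particular $\{\EE F^{YY^*}\}$ is tight, and we have a contradiction with Lemma \ref{detect}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{usi}]
Splitting \eqref{Lambda} according to whether $|x_{ij}|\le L$ gives
\begin{equation}\label{LQ}
\Lambda_n(t)\le L^2Q_n(t)+\max_{ij}\EE|x_{ij}|^2I(|x_{ij}|>L).
\end{equation}

(a) By \eqref{pfacts}, $Q_n(t)\le\max\{t^2,t^{-2}\}Q_n(1)$. Together with \eqref{LQ}, this proves the first assertion.

For the converse, suppose that $Q_n(1)\ge2c>0$ along a subsequence. Put $q_{ij}=p_{ij}(1)I(p_{ij}(1)\ge c)$, so that $q_{ij}\le s_{ij}$ and the line sums are at most one. The entries with $p_{ij}(1)<c$ contribute at most $c$ to $Q_n(1)$. Hence $\sum q_{ij}\ge cn$, while $\#\mathcal E\le n/c$.

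Make the construction above with $\omega$ fixed, so that $X_n$ and $X_n'$ are uniformly bounded. By the hypothesis and \eqref{close}, for each $t>0$,
\[\limsup_n|\EE F^{YY^*}(t)-F_n^0(t)|\le\omega/c,\]
and the same holds with $Y+Z$ in place of $Y$. The laws of $Y$ and $Z$ do not depend on $\omega$, so both upper limits are zero. As in the proof of (b)$\Rightarrow$(c) above, both differences then tend to zero vaguely. Since $\{F_n^0\}$ is tight, this contradicts Lemma \ref{detect}.

(b) The matrix $(p_{ij}(t))$ is a rescaling of $(s_{ij})$ with line sums at most one, so $Q_n(t)\le Q_n^*$ for all $t>0$. Also, $Q_n^*$ is unchanged when $D_n$ is rescaled. If $Q_n^*\to0$, then \eqref{LQ} gives $\sup_{t>0}\Lambda_n(t)\to0$ for every rescaling. This proves convergence in sup norm, because both distribution functions are right continuous and vanish on $(-\infty,0)$.

Suppose now that $Q_n^*\not\to0$. Rescale $D_n$ so that $(s_{ij})$ has line sums at most one and $\frac1n\sum s_{ij}^2\ge Q_n^*/2$. By \eqref{pfacts} and \eqref{pmass}, $\int\frac x{x+t}\,dF_n^0\le1/t$, so $\{F_n^0\}$ is tight. At $t=1$, \eqref{scaling} gives $1/u_i=1+\sum_js_{ij}v_j\le2$, and likewise $1/v_j\le2$. Hence $p_{ij}(1)\ge s_{ij}/4$ and $Q_n(1)\ge Q_n^*/32$. By part (a), the convergence fails for some uniformly bounded $\{X_n\}$.
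\end{proof}

We finish with a way to estimate $Q_n^*$ without solving any equations. Suppose that the columns can be divided into $k_n$ classes such that
\begin{equation}\label{cross}
d_{ij}d_{i'j'}\le\kappa\,d_{ij'}d_{i'j}
\end{equation}
for all rows $i,i'$ and all columns $j,j'$ in the same class. We claim that
\[Q_n^*\le\kappa^2k_n/n.\]
Indeed, any rescaling $q$ of $(s_{ij})$ satisfies $q_{ij}q_{i'j'}\le\kappa^2q_{ij'}q_{i'j}$ within a class. Suppose its line sums are at most one, and let $T$ be the sum of its entries in that class. Summing over $i'$ and over $j'$ in the class gives $q_{ij}T\le\kappa^2$. The class therefore contributes at most $\kappa^2$ to $\sum q_{ij}^2$.

For $d_{ij}=\exp(\lambda_nw(i/n,j/N))$ with $w$ Lipschitz, group the columns by dividing the range of $j/N$ into $k_n=\lceil1+\lambda_n\rceil$ equal intervals. Then \eqref{cross} holds with $\kappa$ depending only on the Lipschitz constant. Thus $Q_n^*\to0$ when $\lambda_n=o(n)$, as asserted in the introduction.

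\end{document}
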